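# The Value of Information in Adversarial Multi-Armed Bandits: log³T Nats Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much information a learner's actions must carry about the rewards for its regret to be small. The rewards are an arbitrary sequence fixed before play. For any fixed number of arms, minimax-optimal regret over $T$ pulls can be obtained with $O(\log^3T)$ nats in total, and no policy can do with fewer. More generally, a budget of $B$ nats buys a regret of $T\exp(-\Theta(B^{1/3}))$ until the minimax rate is reached. For $K\le T$ arms and regret polynomially smaller than $T$, the requirement under full feedback is $\Theta(\log K\log^3T)$. Under bandit feedback, an additional $\Theta(K\log T)$ nats are needed once the target regret falls polynomially below $K^{1/3}T^{2/3}$. Our policies turn every informative fluctuation of the rewards into a profit, and they spend this profit on raising their temperature. The lower bound follows from Hilbert's inequality.

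---

## 1. Introduction

The multi-armed bandit is a basic model of learning from interaction. A gambler repeatedly selects one of $K$ slot machines and sees only the pay-out of that machine. Performance is measured by regret, the shortfall against the best single machine after $T$ pulls. Even when the pay-outs are chosen by an adversary, regret of order $\sqrt{KT}$ is attainable, and this rate is optimal [3,4].

Sledge and Príncipe [1] proposed to study exploration through Stratonovich's value of information [2]. This criterion maximizes reward subject to a bound on the divergence of the policy from a prior. They replace the bound by a temperature and analyze cooling schedules for the resulting Gibbs policy. The trade-off that motivates the criterion is left undetermined: how much policy information does a given level of reward require?

In this paper, we answer this question for adversarial rewards. We charge the gambler for the Shannon information that the whole sequence of pulls carries about the rewards. One might expect this charge to be polynomial in $T$. An adversary can change the leading arm polynomially many times, and a low-regret gambler seemingly has to follow each change. We show that the charge is instead of order $\log^3T$.

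We face two challenges in reaching this bound. The first is to follow small fluctuations without revealing them. We do this by adding noise at every dyadic time scale, so that the information revealed is governed by the squared fluctuations. The second is that an adversary can make these fluctuations large. We add a momentum term that earns a profit proportional to the same squared fluctuations. After $O(\log K\log^2T)$ nats have been spent, the gambler is far enough ahead of every arm to double the temperature. This can happen only $O(\log T)$ times.

The remainder of the paper is organized as follows. Section 2 reviews related work. Section 3 defines the criterion and gives two algorithms. Section 4 states the upper and lower bounds, and section 5 lists what remains open. The proofs are in appendix A.

## 2. Literature Review

Information constraints on sequences of actions appear in control and in economics [6,7], where the environment has a known distribution. In batch learning, the information that a learner's output must carry about its sample has been studied in [11,12]. We ask the corresponding question for sequential learning against an adversary.

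For stochastic and Bayesian bandits, Russo and Van Roy [8] and Shufaro et al. [9] relate regret to the information acquired about the environment. Huang et al. [10] show that near-minimax regret forces a stochastic bandit algorithm to extract $\Omega(K)$ bits about the set of good arms. This is the closest predecessor of our theorem 2(b).

For adversarial rewards, the closest results concern switching, since a policy with $S$ switches carries $O((S+1)\log(KT))$ nats. Under full feedback, optimal regret is possible with $O(\sqrt{T\log K})$ switches [13,14], and polynomially many are necessary [15]. Under bandit feedback, optimal regret requires nearly $T$ switches [15,16]. Counting switches therefore gives only polynomial information bounds, and we know of no earlier bound that is subpolynomial. Limits on memory [17] are a different constraint, because a small memory can be rewritten in every round.

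We use several ideas from earlier work.

- Our noise is the binary-tree mechanism of differential privacy [18,19], which was applied to online learning in [20]. The same tree underlies the lower bound in [16].
- The lazy resampling of arms follows [13,14].
- Choosing probabilities from the gradient of a potential is standard [5]. A reciprocal potential appears in [4], and arm-dependent second-order corrections appear in [23].
- Vovk [21] showed that excess variation in a price path can be turned into trading profit.
- Panigrahy and Popat [22] studied fractal sequences that wander far while remaining hard to predict.
- Our main lower bound combines the triangular truncation of the Hilbert matrix [24] with the information inequality of [25,26].

## 3. Methodology

### 3.1. Value of Information

We work with losses, which are one minus the rewards. A table $\ell\in[0,1]^{T\times K}$, with $K,T\ge2$, is fixed before play. At round $t$, a randomized policy pulls arm $A_t$. It then observes $\ell_{t,A_t}$ under bandit feedback, or the whole vector $\ell_t$ under full feedback. Let $P_\ell$ be the law of $A=(A_1,\dots,A_T)$. We associate two numbers with the policy:

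$$
\mathrm{Reg}=\sup_\ell\max_i\mathbb E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i}),\qquad
\mathrm{Inf}=\inf_Q\sup_\ell\mathrm{KL}(P_\ell\|Q). \tag{1}
$$

Here, $Q$ ranges over distributions on arm sequences. The second quantity can be interpreted in two ways.

> **Transformation Cost.** By the chain rule, $\mathrm{KL}(P_\ell\|Q)=\sum_t\mathbb E\,\mathrm{KL}(\pi_t\|Q_t)$, where $\pi_t$ and $Q_t$ are the laws of $A_t$ given the earlier pulls. This is the constraint of [1], summed over the rounds. The prior may depend on earlier pulls, but not on their rewards.

> **Shannon Information.** For a random table and any $Q$, we have $I(\ell;A)\le\mathbb E\,\mathrm{KL}(P_\ell\|Q)$. Hence, $I(\ell;A)\le\mathrm{Inf}$ for every distribution of the table. Only the information carried by the pulls is charged. What the gambler observes or stores is not.

Let $B(R)$ be the infimum of $\mathrm{Inf}$ over bandit policies with $\mathrm{Reg}\le R$. Let $B_{\rm full}(R)\le B(R)$ be its full-feedback counterpart. These are the inverses of the worst-case value-of-information curves.

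Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 3.2. Value-of-Information Policies

Both of our algorithms have two layers. The first computes a target distribution over the arms. The second samples from this target while revealing little about it.

#### 3.2.1. Epochs and Momentum

Set $\delta=1/64$ and $J=\lceil\log_2T\rceil+1$. Write $[t]_j=2^j\lfloor t/2^j\rfloor$. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two that divides it. Time $t$ refers to the state after $t$ rounds.

Each arm has a real score $z_t$, and its history is divided into *epochs*. An epoch opened at time $s$ has a fixed weight $w>0$ and a fixed temperature $\tau>0$. Let $y_t=(z_t-z_s)/\tau$ for $t\ge s$, and $y_t=0$ for $t<s$. Define

$$
\begin{aligned}
h_t&=-4y_t-\frac2J\sum_{j=0}^{J-1}\big(y_t-y_{[t]_j}\big),\\
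V_t&=2y_t^2+\frac1J\sum_{j=0}^{J-1}\Big[\sum_{1\le k\le t/2^j}\big(y_{k2^j}-y_{(k-1)2^j}\big)^2+\big(y_t-y_{[t]_j}\big)^2\Big],\\
\Phi_t&=w(1-y_t+V_t).
\end{aligned} \tag{2}
$$

The momentum $h_t$ favors an arm whose score has recently fallen. The quantity $V_t$ records squared fluctuations at all scales, and $\Phi_t$ is the arm's potential.

An epoch *expires*, and is closed, as soon as $V_t\ge\delta^2$. An algorithm may also close it earlier. A new epoch is then opened at the same time and is the one *in force*.

Using the epochs in force, and adding arm indices, we set

$$
\bar q_{t,i}\propto\frac{w_i}{\tau_i},\qquad
d_{t,i}=\frac{w_i}{\tau_i}(1+h_{t,i}),\qquad
q_{t,i}\propto d_{t,i},\qquad
\bar h_t=\langle\bar q_t,h_t\rangle. \tag{3}
$$

Both $\bar q_t$ and the target $q_t$ are probability vectors, and $q_{t,i}=\bar q_{t,i}(1+h_{t,i})/(1+\bar h_t)$.

In round $t$, an algorithm draws $O_t\in\{0,1,\dots,K\}$, choosing each $i\ge1$ with some exploration probability $\rho_i$. If $O_t\ne0$, it pulls arm $O_t$. Otherwise, it pulls the arm $M_{t-1}$ supplied by the sampler below. It then forms

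$$
\hat\ell_{t,i}=\ell_{t,i}\mathbf 1\{O_t=i\}/\rho_i,\qquad
g_{t,i}=\hat\ell_{t,i}-\langle q_{t-1},\hat\ell_t\rangle, \tag{4}
$$

and adds $g_{t,i}$ and a bias to the score of arm $i$. Under full feedback, $O_t=0$ and $\hat\ell_t=\ell_t$. In either case, the first layer does not depend on the sampler's randomness.

#### 3.2.2. Masked Arm Selection

The sampler has a gain $a\in\{1,2\}$. It holds two arms $I_t$ and $I'_t$, which evolve independently. Each has law $\bar q_t$ and is updated through a maximal coupling of $\bar q_{t-1}$ and $\bar q_t$. With $F$ the standard normal distribution function, let

$$
\sigma_t=a\,\frac{h_{t,I_t}-h_{t,I'_t}}{1+\bar h_t},\qquad
\theta_t=F^{-1}\Big(\frac{1+\sigma_t}2\Big).
$$

Draw independent $\xi_t\sim\mathcal N(0,1/J)$, and set

$$
Y_0=U_0=\theta_0+\xi_0,\qquad U_t=\theta_t-\theta_{t^-}+\xi_t,\qquad Y_t=Y_{t^-}+U_t .
$$

For $t<T$, the difference $Y_t-\theta_t$ is a sum of $\nu_t\le J$ noise terms, where $\nu_t$ is one plus the number of ones in the binary expansion of $t$. Draw a fresh $\zeta_t\sim\mathcal N(0,1-\nu_t/J)$. The sampler outputs $M_t=I_t$ if $Y_t+\zeta_t>0$, and $M_t=I'_t$ otherwise.

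#### 3.2.3. Temperature Schedules

Algorithm 1 uses Gibbs weights with one temperature, which is raised over time. Each arm also has a level $m_i\in\{0,\dots,L\}$ that sets its exploration rate.

> **Algorithm 1: Reheated Gibbs Exploration**
>
> **Input:** $\tau_0>0$, $r\ge2$, and an integer $L\ge0$. Let $\Lambda=\log K+2$ and
> $$D_m=20\tau_0\Lambda r^m,\qquad b_m=\frac{D_m}{10T},\qquad \rho^{(m)}=\frac{14}{\tau_0b_m}=\frac{7T}{\tau_0^2\Lambda r^m}.$$
> Start with $\tau=\tau_0$, $m_i=0$, and $G_{0,i}=4\tau_0\Lambda$. The score is always $z_{t,i}=G_{t,i}-(T-t)b_{m_i}$. Every epoch is opened with temperature $\tau$ and weight $e^{-z_i/\tau}$. The sampler has gain $a=1$.
>
> **For** $t=1,\dots,T$:
> 1. Pull an arm, using $\rho_i=\rho^{(m_i)}$.
> 2. Set $G_{t,i}=G_{t-1,i}+g_{t,i}$. The score thus grows by $g_{t,i}+b_{m_i}$.
> 3. *Reheat:* if $\min_iz_{t,i}\ge8\tau\Lambda$, double $\tau$.
> 4. *Demote:* set $m_i$ to the largest $m\le L$ with $D_m\le\max\{20\tau\Lambda,\max_{s\le t}G_{s,i}\}$, and recompute $z_{t,i}$.
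> 5. Close each epoch that has expired or whose arm changed level. Close all epochs if $\tau$ was doubled.

Algorithm 2 gives each arm its own temperature and attains the minimax regret. Let $\kappa=\delta^2/10$, and let $\lfloor x\rfloor_\kappa$ be the largest integer power of $1+\kappa$ not exceeding $x$.

> **Algorithm 2: Self-Tempered Exploration**
>
> Start with $z_{0,i}=\tau_i=\tau_0=\lfloor\sqrt{KT}\rfloor_\kappa$ and $w_i=1/\tau_0$. The sampler has gain $a=2$. Write $\gamma_t=200\sum_j1/\tau_j$ for the temperatures in force at time $t$.
>
> **For** $t=1,\dots,T$:
> 1. If $\gamma_{t-1}>1/6$, halt: pull arm 1 from now on and stop updating the scores.
> 2. Otherwise, pull an arm, using $\rho_i=200/\tau_i+(1-\gamma_{t-1})\bar q_{t-1,i}/2$.
> 3. Add $g_{t,i}+\gamma_{t-1}$ to each score.
> 4. Replace each expired epoch by one with weight $\lfloor\Phi_{t,i}\rfloor_\kappa$ and temperature $\lfloor z_{t,i}\rfloor_\kappa$.

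## 4. Performance Guarantees

Our claims concern all loss tables, so we assess the algorithms through bounds rather than simulations.

**Theorem 1.** There are policies with the following guarantees. In (b)–(d), the feedback is bandit and $K\le T$.

- (a) Under full feedback, $\mathrm{Reg}\le C\sqrt{T\log K}$ and $\mathrm{Inf}\le C\log K\log T\,(\log^2T+\log K)$.
- (b) $\mathrm{Reg}\le C(K\log K)^{1/3}T^{2/3}$ and $\mathrm{Inf}\le C\log K\log^3T$.
- (c) For any $r\in[2,T]$, $\mathrm{Reg}\le C\sqrt{KT\log K\cdot r\log_rT}$ and $\mathrm{Inf}\le C(\log K\log^3T+K\log T\log_rT)$.
- (d) $\mathrm{Reg}\le C\sqrt{KT}$ and $\mathrm{Inf}\le CK\log^3T$.

**Theorem 2.**

- (a) If $\sqrt{T\log_2K}\le R\le cT$, then $B_{\rm full}(R)\ge c\log K\log^3(T/R)$.
- (b) If $K\le T$ and $R\ge\sqrt{KT}$, then $B(R)\ge(K-1)\big(\tfrac1{16}\log(KT^2/R^3)-2\big)$.

**Corollary 3.** Fix $\varepsilon\in(0,1/2)$, let $T$ be large, and let $K\le T$. The information needed for regret $R$ has the following order. The implied constants depend on $\varepsilon$ in the first three rows and on $K$ in the last.

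| Feedback | Target regret | Nats |
|---|---|---|
| Full | $C\sqrt{T\log K}\le R\le T^{1-\varepsilon}$ | $\Theta(\log K\log^3T)$ |
| Bandit | $C(K\log K)^{1/3}T^{2/3}\le R\le T^{1-\varepsilon}$ | $\Theta(\log K\log^3T)$ |
| Bandit | $T^\varepsilon\sqrt{KT}\le R\le K^{1/3}T^{2/3-\varepsilon}$ | $\Theta(\log K\log^3T+K\log T)$ |
| Either, $K$ fixed | $C\sqrt{KT}\le R\le cT$ | $\Theta(\log^3(T/R))$ |

**Proof:** The lower bounds follow from theorem 2. The first three upper bounds are theorem 1(a)–(c), with $r=T^\varepsilon$ in (c).

For the last, take $T'=\lceil C'K(T/R)^2\rceil$ for a large constant $C'$. Then $K\le T'\le T$, provided that the constant $C$ in that row is large enough. Group the rounds into $T'$ batches of length $\lceil T/T'\rceil$, padding with zero losses. Run the policy of theorem 1(d) on the batch averages, holding each arm for a whole batch. The regret is $O(T\sqrt{K/T'})$, which is at most $R$, and the information is $O(K\log^3T')$. ∎

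The last row is the curve $R=T\exp(-\Theta(B^{1/3}))$ described in the abstract. The third row identifies the information cost of exploration. Above the rate $K^{1/3}T^{2/3}$, the gambler can explore on a schedule that ignores the rewards. Below it, the gambler must stop exploring arms that have deteriorated, and the time of each such decision reveals order $\log T$ nats.

## 5. Conclusions

We have determined the worst-case trade-off between policy information and regret for any fixed number of arms, and across most polynomial regret levels for a growing number of arms. The policies that attain it raise their temperature as they accumulate profit. The same amount of information, up to a constant factor, is needed for regret $\sqrt T$ as for regret $T^{0.99}$.

Some cases remain open. At the exact minimax rate with $K$ growing and $K\le T^{1-\varepsilon}$, our bounds are $\Omega(K\log T+\log K\log^3T)$ and $O(K\log^3T)$. The full-feedback bounds match only when $\log K=O(\log^2T)$. Our upper bounds also assume a known horizon and a table that does not react to the pulls. They cover independent stochastic rewards, but not the history-dependent rewards allowed in [1].

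## Appendix A

We first show that momentum earns the squared fluctuations as profit.

**Proposition A.1.** Suppose that the increments $\Delta_t=y_{t+1}-y_t$ of an epoch satisfy $|\Delta_t|\le\delta$. Up to and including its closing time:

1. $\Phi_{t+1}-\Phi_t=-w(1+h_t)\Delta_t+3w\Delta_t^2$.
2. $|y_t|\le2\delta$ and $0.9w\le\Phi_t\le1.1w$. While the epoch is in force, $|y_t|\le\delta$ and $|h_t|\le1/8$.
3. $\Phi_t\ge we^{-y_t}+wV_t/2$ and $(1+y_t)\Phi_t\ge w(1+V_t/3)$.
4. $\sum(h_t-h_{t^-})^2\le J/100$, where the sum is over those $t$ for which the epoch is in force at both $t^-$ and $t$.

**Proof:** From $t$ to $t+1$, the $j$th bracket in $V_t$ increases by

$$
(y_{t+1}-y_{[t]_j})^2-(y_t-y_{[t]_j})^2=2(y_t-y_{[t]_j})\Delta_t+\Delta_t^2 .
$$

This holds whether or not $2^j$ divides $t+1$. Hence, $V_{t+1}-V_t=-h_t\Delta_t+3\Delta_t^2$, which gives the first claim.

While the epoch is in force, $V_t<\delta^2$. Therefore, $|y_t|\le\delta$ and $|h_t|\le8\delta=1/8$. One further step gives $|y|\le2\delta$ and $V\le4\delta^2+\delta/8\le\delta$. The second claim follows.

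The third claim follows from $y^2\le V/2$, together with $e^{-y}\le1-y+y^2$ and $(1+y)(1-y+V)=1-y^2+(1+y)V$.

For the fourth, let $t-t^-=2^k$. For $j\le k$, the $j$th summands of $h_t$ and $h_{t^-}$ both vanish. For $j>k$, we have $[t]_j=[t^-]_j$. Thus, $|h_t-h_{t^-}|\le6|y_t-y_{t^-}|$. The intervals $(t^-,t]$ are distinct dyadic blocks, so their squared increments appear separately in $JV$, evaluated at the last time the epoch is in force. The sum is therefore at most $36J\delta^2\le J/100$. ∎

Suppose now that each score grows by $g_i+b_i$ in some round. By (3) and (4), $\sum_id_ig_i=0$. Also, $w_i/\tau_i\le8d_i/7$. Before any epoch is replaced, the total potential therefore changes by

$$
\sum_i\Delta\Phi_i\le\sum_id_i\Big(-b_i+\frac7{\tau_i}(g_i^2+b_i^2)\Big). \tag{5}
$$

We next bound what the sampler reveals. Define

$$
N=\sum_{t=1}^{T-1}\Big(\mathrm{TV}(\bar q_{t-1},\bar q_t)+\sum_{i\text{ closes an epoch at }t}\bar q_{t-1,i}\Big).
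$$

**Proposition A.2.** Fix a trajectory of the first layer that satisfies the assumption of proposition A.1. Then $M_t$ has law $\bar q_t+a(q_t-\bar q_t)$. Moreover, there is a distribution $Q_0$, depending only on $K$ and $T$, such that

$$
\mathrm{KL}\big(\mathrm{Law}(M_0,\dots,M_{T-1})\,\|\,Q_0\big)\le C(J^2+\log K)(1+N).
$$

**Proof:** We have $|\sigma_t|\le4/7$, so $\theta_t$ is well defined and bounded. Given the paths $I$ and $I'$, the variable $Y_t+\zeta_t$ is $\mathcal N(\theta_t,1)$. The sampler thus selects $I_t$ with probability $(1+\sigma_t)/2$. Since $\sigma_t$ is antisymmetric in the two held arms,

$$
\mathbb P(M_t=i)=\bar q_{t,i}\sum_j\bar q_{t,j}\Big(1+a\frac{h_{t,i}-h_{t,j}}{1+\bar h_t}\Big)=\bar q_{t,i}+a(q_{t,i}-\bar q_{t,i}).
$$

Call $t$ a *break* if $I_t\ne I_{t-1}$ or if arm $I_{t-1}$ closes an epoch at $t$. The expected number of breaks is at most $N$.

Consider a reference chain that starts uniformly and, at each step, moves to a uniformly chosen other arm with probability $1/T$. A path with $n$ moves has negative log-probability at most $\log K+1+n\log(KT)$. The divergence of $(I,I')$ from two independent reference chains is hence at most $C(1+N)\log(KT)$.

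Let $\eta_t=h_{t,I_t}$, and consider $\sum_t(\eta_t-\eta_{t^-})^2$. A given break lies in $(t^-,t]$ for at most $J$ values of $t$, because such intervals of equal length are disjoint. Each of these terms is at most $1/16$. Every other term belongs to a stretch between breaks, during which the arm and its epoch are fixed. Each stretch contributes at most $J/100$, by proposition A.1. It follows that

$$
\mathbb E\sum_t(\eta_t-\eta_{t^-})^2\le J(1+N).
$$

The same bound holds for $\eta'_t=h_{t,I'_t}$. By Jensen's inequality, it also holds for $\bar h_t=\mathbb E\eta_t$.

Now, $\theta_t$ is a fixed Lipschitz function of $(\eta_t,\eta'_t,\bar h_t)\in[-1/8,1/8]^3$. Given $(I,I')$, the divergence of $U$ from independent $\mathcal N(0,1/J)$ variables equals

$$
\frac J2\Big(\theta_0^2+\sum_t(\theta_t-\theta_{t^-})^2\Big),
$$

whose expectation is at most $CJ^2(1+N)$.

Finally, $M$ is a fixed function of $(I,I',U,\zeta)$, and $\zeta$ is independent of the rest. Let $Q_0$ be the law of this function under the reference distributions. The chain rule and data processing complete the proof. ∎

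The exploration rounds reveal no more than is needed to describe their rates.

**Proposition A.3.** Suppose that the exploration probabilities of all rounds can be read from a *schedule* $\mathcal S$, which is a countably valued function of $\ell$ and $O_1,\dots,O_T$. For any distribution $Q_1$ on schedules,

$$
\mathrm{Inf}\le\sup_\ell\Big(\mathbb E\log\frac1{Q_1(\mathcal S)}+C(J^2+\log K)(1+\mathbb EN)\Big).
$$

**Proof:** Define $Q$ as follows. Draw $\mathcal S$ from $Q_1$, and draw the $O_t$ independently with the probabilities that it prescribes, using arbitrary ones for an invalid schedule. Draw $M$ independently from $Q_0$. Form $A$ from $O$ and $M$ as the algorithm does.

Under the algorithm, a realized pair $(\mathcal S,O)$ has probability equal to the product of the prescribed probabilities of the $O_t$. Its likelihood ratio to the reference is therefore $1/Q_1(\mathcal S)$. Given $O$, the first layer is deterministic, so proposition A.2 applies to $M$. The chain rule and data processing give the claim. ∎

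We now analyze the two algorithms.

**Proposition A.4.** Suppose that $K\rho^{(0)}\le1$ and $\tau_0\rho^{(L)}\ge100$. Then algorithm 1 satisfies

$$
\begin{aligned}
\mathrm{Reg}&\le4\tau_0\Lambda+\frac{280\,rLKT}{\tau_0}+KT\rho^{(L)},\\
\mathrm{Inf}&\le C\Lambda J(J^2+\log K)+KL\log(T+1).
\end{aligned}
$$

Under full feedback, suppose instead that $L=0$, $\rho^{(0)}=1$, and $\tau_0\ge100$. The same information bound holds, and $\mathrm{Reg}\le4\tau_0\Lambda$.

**Proof:** *One round.* The assumptions give $\tau_0\ge100$, $|g_{t,i}|\le\tau_0/100$, $b_m\le0.14$, and $b_m^2\le1/\rho^{(m)}$. In particular, step 2 changes each score by at most $\delta\tau$.

Since $q\propto d$, we have $\sum_id_ig_i^2\le\sum_id_i\hat\ell_i^2$. The conditional mean of $\hat\ell_i^2$ is at most $1/\rho^{(m_i)}$. As $b_m=14/(\tau_0\rho^{(m)})$ and $\tau\ge\tau_0$, the right side of (5) has non-positive conditional mean.

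*The potential.* Define

$$
\Psi=\sum_i\Phi_i+\sum_i\sum_{m_i<m\le L}e^{-0.9D_m/\tau}.
$$

We call the second sum the *reserve*. Its thresholds exceed $20\tau\Lambda$ and at least double with $m$. The reserve is therefore at most $2Ke^{-18\Lambda}\le e^{-17\Lambda}$.

At the end of every round, $\min_iz_i<8\tau\Lambda$. This holds by induction: step 2 raises scores by at most $\delta\tau$, step 3 doubles $\tau$ when needed, and step 4 only lowers scores. Proposition A.1 gives $\Phi_i\ge e^{-z_i/\tau}$, so

$$
e^{-8\Lambda}\le\Psi_t\le2\sum_iw_i. \tag{6}
$$

Let $\Psi_t^-$ be the value just after step 2 of round $t$. We have shown that $\mathbb E[\Psi_t^-\mid\text{past}]\le\Psi_{t-1}$. Also, $\Psi_{t-1}/2\le\Psi_t^-\le2\Psi_{t-1}$.

Suppose that round $t$ has no reheating. A demotion to level $m$ then requires $G_{t,i}\ge D_m$, so the new score is at least $0.9D_m$. The new weight is at most a term that leaves the reserve, and the old potential $\Phi_i\ge0.9w_i$ is removed. For any other expired epoch, the new weight is $w_ie^{-y_i}\le\Phi_i-w_i\delta^2/2$. Therefore, in terms of the old weights,

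$$
\Psi_t\le\Psi_t^--\frac{\delta^2}2\sum_{i\text{ closes at }t}w_i. \tag{7}
$$

Suppose instead that round $t$ reheats, and let $\tau$ be the new temperature. Before step 4, all scores are at least $4\tau\Lambda$. A demotion to a level with $D_m\le20\tau\Lambda$ lowers a score by at most $2\tau\Lambda$. Any other demotion has $G_{t,i}\ge D_m$ and leaves a score of at least $18\tau\Lambda$. All scores thus end at $2\tau\Lambda$ or more, as is also true at time zero. At time zero and after every reheating,

$$
\Psi\le Ke^{-2\Lambda}+e^{-17\Lambda}\le e^{-\Lambda}. \tag{8}
$$

*Regret.* Let $f_t=\tau(e^\Lambda\Psi_t-1-\Lambda)$, using the temperature at time $t$. Step 2 does not increase its conditional mean. Without reheating, steps 4 and 5 do not increase it, by (7). At a reheating from $\tau$ to $2\tau$, its value is at least $-\tau(1+\Lambda)\ge-2\tau\Lambda$ beforehand and at most $-2\tau\Lambda$ afterwards, by (8). Hence, $f_t$ is a supermartingale with $f_0\le0$.

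Since $x-1\ge\log x$, we have $f_T\ge\tau\log\Psi_T\ge-z_{T,i}=-G_{T,i}$ for every arm. Thus, $\mathbb EG_{T,i}\ge0$. The estimates are conditionally unbiased, so

$$
\mathbb E\sum_t\big(\langle q_{t-1},\ell_t\rangle-\ell_{t,i}\big)\le G_{0,i}=4\tau_0\Lambda.
$$

By proposition A.2, this is the regret bound under full feedback.

Under bandit feedback, exploration adds $\mathbb E\sum_{t,i}\rho^{(m_i)}g_{t,i}$, where $m_i$ is the level used in round $t$. The rounds that arm $i$ spends at a level $m<L$ form an interval $(s,s']$. We have $G_{s,i}\ge0$, because the score is positive initially and after any demotion. We also have $G_{s'-1,i}<D_{m+1}$, so $G_{s',i}\le2D_{m+1}$. The interval contributes at most $2\rho^{(m)}D_{m+1}=280rT/\tau_0$. The rounds at level $L$ contribute at most $T\rho^{(L)}$ in expectation. Summing over arms and levels gives the regret bound.

*Information.* Scores never exceed $4\tau_0\Lambda+T\tau_0/100<8\tau_0\Lambda T$. There are therefore at most $J$ reheatings.

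Let $n_t=\sum_{i\text{ closes at }t}\bar q_{t-1,i}$ in rounds without reheating, and let $n_t=0$ otherwise. In the former case, (6) and (7) give $\log\Psi_t\le\log\Psi_t^--\delta^2n_t/8$. In the latter, (6) and (8) give $\log\Psi_t\le\log\Psi_t^-+8\Lambda$. Jensen's inequality gives $\mathbb E\log\Psi_t^-\le\mathbb E\log\Psi_{t-1}$. Summing over $t$ and using (6) and (8) at the endpoints,

$$
\frac{\delta^2}8\,\mathbb E\sum_tn_t\le8\Lambda(1+J).
$$

In a round without reheating, $\mathrm{TV}(\bar q_{t-1},\bar q_t)\le\sum_i|w'_i-w_i|/\sum_iw_i$, where $w'$ denotes the new weights. For a closing arm that is not demoted, $|w'_i-w_i|\le w_i$. For a demoted arm, $|w'_i-w_i|\le w_i+w'_i$. During a period of constant temperature, the new weights of demoted arms total at most the reserve, $e^{-17\Lambda}$. By (6), they add at most one to the total variation over that period.

A reheating adds at most two to $N$. Thus, $N\le2\sum_tn_t+3J+1$, and $\mathbb EN\le C\Lambda J$.

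The schedule records when each arm first reaches or passes each level. It takes at most $(T+1)^{KL}$ values. Proposition A.3, with $Q_1$ uniform, completes the proof. ∎

**Proof of theorem 1(a)–(c):** In each case, if the assumptions of proposition A.4 fail, the claimed regret bound exceeds $T$ for a suitable $C$. Always pulling arm 1 then suffices and uses no information.

For (a), take $L=0$ and $\tau_0=\sqrt{7T/\Lambda}$. Then $\rho^{(0)}=1$, and the assumptions fail only if $T=O(\Lambda)$.

For (b), take $L=0$ and $\tau_0=(KT^2/\Lambda^2)^{1/3}$. Then $K\rho^{(0)}=7(K\Lambda/T)^{1/3}$ and $\tau_0\rho^{(0)}=7(T/K\Lambda)^{1/3}$. The assumptions hold when $T\ge15^3K\Lambda$, and the regret is at most $11(K\Lambda)^{1/3}T^{2/3}$.

For (c), take $\tau_0=\sqrt{7rKT\log_rT/\Lambda}$, so that $K\rho^{(0)}\le1$. If $\tau_0\rho^{(0)}<100$, then $T<15\tau_0\Lambda$. Otherwise, let $L$ be the largest integer with $\tau_0\rho^{(L)}\ge100$. Then $L\le\log_rT$ and $\rho^{(L)}<100r/\tau_0$, so the regret is at most $59\tau_0\Lambda$.

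The information bounds follow from proposition A.4, using $\log K\le J$ in (b) and (c). ∎

**Proposition A.5.** For $K\le T$, algorithm 2 satisfies theorem 1(d).

**Proof:** Before halting, $\gamma\le1/6$, $\tau_i\ge1200$, and $\rho_i\ge\max\{200/\tau_i,\bar q_i/4\}$. Since $q_i\le9\bar q_i/7$, we have $\langle q,\hat\ell\rangle\le6$. Hence, $|g_i|\le\tau_i/200$, and each score changes by at most $\delta\tau_i$. Proposition A.1 applies. Because each epoch starts with $z_i\ge\tau_i$, the scores stay positive.

The conditional mean of $g_i^2+\gamma^2$ is at most $4/\bar q_i+6+1\le15/q_i$. The right side of (5) therefore has conditional mean at most

$$
\Big(\sum_id_i\Big)\Big(-\gamma+105\sum_i\frac1{\tau_i}\Big)\le0.
$$

Replacing an epoch cannot increase its potential. Thus, $\Psi_t=\sum_i\Phi_{t,i}$ is a supermartingale, with $\Psi_0=K/\tau_0\le2$.

At an expiry, the score is at least $\tau(1+y)$. By proposition A.1, the new weight and temperature satisfy

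$$
w'\tau'\ge\frac{\tau(1+y)\Phi}{(1+\kappa)^2}\ge w\tau\,\frac{1+\delta^2/3}{(1+\kappa)^2}\ge(1+\kappa)\,w\tau. \tag{9}
$$

In particular, $w_i\tau_i\ge1$ at all times. It follows that $\gamma_t\le400\Psi_t$ and $\mathbb E\gamma_t\le400K/\tau_0$. Since $\gamma_t$ stays fixed after halting, Markov's inequality bounds the probability of halting by $2400K/\tau_0$.

The final score is $\tau_0+\sum_t(g_{t,i}+\gamma_{t-1})>0$, where the sum is over the rounds before halting. Over these rounds, the target $q$ thus has expected regret at most $\tau_0+400KT/\tau_0$.

By proposition A.2, the pulled arm has law $200/\tau_i+(1-\gamma)q_i$, averaged over the sampler. Exploration therefore adds at most $400KT/\tau_0$, and halting adds at most $2400KT/\tau_0$. The total is $O(\sqrt{KT})$.

Let $n_i$ be the number of expiries of arm $i$. By (9), $(1+\kappa)^{n_i}\le w_i\tau_i\le4\Psi_Tz_{T,i}$ at time $T$. We have $\mathbb E\Psi_T\le2$ and $\mathbb Ez_{T,i}\le3T$. Taking logarithms and applying Jensen's inequality to each factor gives $\mathbb En_i\le C\log T$. Hence, $n=\sum_in_i$ has mean at most $CK\log T$. Also, $N\le2n$.

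Let the schedule list, for each expiry, its time, its arm, and the ratios $w'/w$ and $\tau'/\tau$. These ratios are powers of $1+\kappa$ in $[1/2,2]$, so each entry takes at most $CKT$ values. The list determines all exploration probabilities, with $\rho_1=1$ after halting.

Let $Q_1$ choose a geometric list length and uniform entries. Then $\log(1/Q_1(\mathcal S))\le(n+1)\log(CKT)$. Proposition A.3 gives $\mathrm{Inf}\le CK\log^3T$. ∎

We turn to the lower bounds. The notation in each proof is local to it. We use the fact that $\sum_sI(X_s;A)\le I((X_s)_s;A)$ for independent variables $X_s$. We also use Hilbert's inequality [27]: for real $f_1,\dots,f_m$,

$$
\sum_{j'=1}^m\Big(\sum_{j\ne j'}\frac{f_j}{j-j'}\Big)^2\le\pi^2\sum_{j=1}^mf_j^2. \tag{10}
$$

**Proposition A.6.** Theorem 2(a) holds.

**Proof:** Let $u=T/R$, which we may take to be larger than any given constant. Set

$$
p=\lfloor\log_2K\rfloor,\qquad S=\lfloor\tfrac14\log_2u\rfloor,\qquad m=\lfloor u\rfloor,\qquad n=\Big\lfloor\frac T{Spm}\Big\rfloor.
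$$

Since $R^2\ge Tp$, we have $T/p\ge u^2\ge Sm$. Thus, $n\ge1$ and $n\ge T/(2Spm)$. Let $H_j=\sum_{k=1}^j1/k$, with $H_0=0$, and let $\alpha_s=2^{s-S}/(2H_m)$.

Label the arms by vectors $v\in\{\pm1\}^p$, using every vector at least once. Divide the first $Spmn$ rounds into $S$ stages, each stage into $p$ segments, and each segment into $m$ blocks of $n$ rounds. Draw independent uniform signs $\chi_{s,k,j}$. In block $j$ of segment $k$ of stage $s$, an arm labeled $v$ has loss

$$
\frac12-v_k\,\alpha_s\sum_{j'<j}\frac{\chi_{s,k,j'}}{j-j'}\ \in[0,1].
$$

All later losses are $1/2$. We refer to $1/2$ minus a loss as a *gain*. Fix a policy with $\mathrm{Reg}\le R$, and let $I_s=I(\chi_s;A)$. Then $\sum_sI_s\le\mathrm{Inf}$.

*The policy's gain.* Fix a stage $s$. Let $f_{k,j}\in[-1,1]$ be the average of the $k$th label coordinate over the arms pulled in block $j$ of segment $k$. The expected gain in this stage is

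$$
n\alpha_s\,\mathbb E\sum_{k,j'}\chi_{s,k,j'}\sum_{j>j'}\frac{f_{k,j}}{j-j'}.
$$

For $j<j'$, the variable $f_{k,j}$ is independent of $\chi_{s,k,j'}$, because the policy cannot see the future. We may therefore extend the inner sum to all $j\ne j'$ without changing the expectation.

The gain then equals $n\alpha_s\mathbb E\langle\chi_s,x(A)\rangle$, where $\|x(A)\|_2^2\le\pi^2pm$ by (10). Compare the joint law of $(\chi_s,A)$ with the product of its marginals. For $\lambda>0$, the Donsker–Varadhan inequality gives

$$
\lambda\,\mathbb E\langle\chi_s,x(A)\rangle\le I_s+\lambda^2\pi^2pm/2.
$$

Optimizing over $\lambda$, the expected gain in stage $s$ is at most $n\alpha_s\pi\sqrt{2pmI_s}$.

*The best arm's gain.* An arm labeled $v$ gains $n\alpha_s\sum_kv_kZ_k$ in stage $s$, where $Z_k=\sum_j\chi_{s,k,j}H_{m-j}$. For large $m$, we have $\mathbb EZ_k^2=\sum_{j<m}H_j^2\ge mH_m^2/3$. Since $\mathbb EZ_k^4\le3(\mathbb EZ_k^2)^2$, Hölder's inequality gives $\mathbb E|Z_k|\ge\sqrt mH_m/3$.

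Choose $v_k$ to be the sign of $Z_k$. The corresponding arm has zero expected gain in the earlier stages, by independence. In stage $s$, its expected gain is at least

$$
\beta_s=\frac{n\alpha_sp\sqrt mH_m}3\ge\frac{T2^{-S}}{6S\sqrt m}\ge\frac{Ru^{1/4}}{6S}\ge2R.
$$

*Comparison.* Replace all losses after stage $s$ by $1/2$. This does not affect the policy's behavior through stage $s$. The regret guarantee for this table shows that its expected gain through stage $s$ is at least $\beta_s-R\ge\beta_s/2$. Hence, for every $s$,

$$
\sum_{s'\le s}2^{s'-s}\sqrt{I_{s'}}\ge\frac{\sqrt p\,H_m}{6\sqrt2\,\pi}.
$$

Summing over $s$ gives $2\sum_s\sqrt{I_s}\ge S\sqrt pH_m/(6\sqrt2\pi)$. By the Cauchy–Schwarz inequality,

$$
\mathrm{Inf}\ge\sum_sI_s\ge\frac{SpH_m^2}{288\pi^2}\ge c\log K\log^3(T/R).\qquad∎
$$

**Proposition A.7.** Theorem 2(b) holds.

**Proof:** The assumptions give $R\ge K$ and $R^2\ge T$. Let $n=\lceil200R^{3/2}/\sqrt K\rceil$ and $W=\lfloor T/n\rfloor$. If $W\le1$, the claimed bound is negative. Otherwise, divide the first $Wn$ rounds into $W$ windows of length $n$.

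For each arm $i\ge2$, draw $\omega_i$ independently and uniformly from $\{1,\dots,W\}$. Its losses are independent fair coins through window $\omega_i$, and they equal one afterwards. The losses of arm 1 are always independent fair coins.

Fix a bandit policy with $\mathrm{Reg}\le R$, and let $X_i$ be the number of pulls of arm $i$ after window $\omega_i$. Comparison with arm 1 gives $\sum_{i\ge2}\mathbb EX_i\le2R$.

Set $\epsilon=4R/n\le1/50$ and $k_0=\lfloor1/(32\epsilon^2)\rfloor$. Then $32R/K\le k_0\le n/2$. Fix $\omega$ and $i\ge2$, and let $Y$ be the number of pulls of arm $i$ within window $\omega_i$. We claim that $\mathbb P(Y\ge k_0)\ge1/4$.

Consider an alternative in which arm $i$ has Bernoulli losses of mean $1/2-\epsilon$ in window $\omega_i$ and of mean $1/2$ in all other rounds. The other arms are unchanged. Regret against arm $i$ is at least $\epsilon\,\mathbb E'(n-Y)$. Thus, $\mathbb E'(n-Y)\le n/4$, and $\mathbb P'(Y\ge k_0)\ge1/2$.

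The event $\{Y\ge k_0\}$ is determined by the first $k_0$ observations of arm $i$ in that window, together with randomness that has the same law in both environments. Each such observation contributes a divergence of at most $4\epsilon^2$. By Pinsker's inequality, the two probabilities differ by at most $\sqrt{2k_0\epsilon^2}\le1/4$. This proves the claim.

Let $\hat\omega_i$ be the last window in which arm $i$ is pulled at least $k_0$ times, or 1 if there is none. Then $\mathbb P(\hat\omega_i=\omega_i)\ge1/4-\mathbb EX_i/k_0$, so

$$
\sum_{i\ge2}\mathbb P(\hat\omega_i=\omega_i)\ge\frac{K-1}4-\frac K{16}\ge\frac{K-1}8.
$$

Fano's inequality gives $I(\omega_i;A)\ge\mathbb P(\hat\omega_i=\omega_i)\log W-\log2$. By independence and data processing,

$$
\mathrm{Inf}\ge I(\omega;A)\ge(K-1)\big(\tfrac18\log W-\log2\big).
$$

The result follows from $W\ge T\sqrt K/(800R^{3/2})$. ∎

## References

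1. Sledge, I.J.; Príncipe, J.C. An analysis of the value of information when exploring stochastic, discrete multi-armed bandits. *Entropy* **2018**, *20*, 155.
2. Stratonovich, R.L. On value of information. *Izvestiya of USSR Academy of Sciences, Technical Cybernetics* **1965**, *5*, 3–12.
3. Auer, P.; Cesa-Bianchi, N.; Freund, Y.; Schapire, R.E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* **2002**, *32*, 48–77.
4. Audibert, J.-Y.; Bubeck, S. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research* **2010**, *11*.
5. Cesa-Bianchi, N.; Lugosi, G. *Prediction, Learning, and Games*; Cambridge University Press, 2006.
6. Tishby, N.; Polani, D. Information theory of decisions and actions. In *Perception-Action Cycle*; Springer, 2011.
7. Steiner, J.; Stewart, C.; Matějka, F. Rational inattention dynamics: Inertia and delay in decision-making. *Econometrica* **2017**, *85*.
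8. Russo, D.; Van Roy, B. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* **2016**, *17*.
9. Shufaro, I.; Merlis, N.; Weinberger, N.; Mannor, S. On bits and bandits: Quantifying the regret-information trade-off. ICLR, 2025.
10. Huang, R.; Lyu, Z.; Zhu, X.; Huang, Z. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
11. Bassily, R.; Moran, S.; Nachum, I.; Shafer, J.; Yehudayoff, A. Learners that use little information. ALT, 2018.
12. Attias, I.; Dziugaite, G.K.; Haghifam, M.; Livni, R.; Roy, D.M. Information complexity of stochastic convex optimization. ICML, 2024.
13. Kalai, A.; Vempala, S. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* **2005**, *71*.
14. Geulen, S.; Vöcking, B.; Winkler, M. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
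15. Altschuler, J.; Talwar, K. Online learning over a finite action set with limited switching. COLT, 2018.
16. Dekel, O.; Ding, J.; Koren, T.; Peres, Y. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
17. Peng, B.; Rubinstein, A. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
18. Dwork, C.; Naor, M.; Pitassi, T.; Rothblum, G.N. Differential privacy under continual observation. STOC, 2010.
19. Chan, T.-H.H.; Shi, E.; Song, D. Private and continual release of statistics. *ACM Transactions on Information and System Security* **2011**, *14*.
20. Agarwal, N.; Singh, K. The price of differential privacy for online learning. ICML, 2017.
21. Vovk, V. Continuous-time trading and the emergence of volatility. *Electronic Communications in Probability* **2008**, *13*.
22. Panigrahy, R.; Popat, P. Fractal structures in adversarial prediction. ITCS, 2015.
23. Chen, L.; Luo, H.; Wei, C.-Y. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
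24. Kwapień, S.; Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Mathematica* **1970**, *34*.
25. Russo, D.; Zou, J. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
26. Xu, A.; Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. NIPS, 2017.
27. Hardy, G.H.; Littlewood, J.E.; Pólya, G. *Inequalities*, 2nd ed.; Cambridge University Press, 1952.

**Table 1: Variable Notation**

| Symbol | Description |
|---|---|
| $K,\ T,\ J$ | Numbers of arms, pulls, and dyadic scales |
| $B(R),\ B_{\rm full}(R)$ | Least information for regret $R$ under bandit and full feedback |
| $z,\ w,\ \tau$ | Score, epoch weight, and epoch temperature |
| $y,\ h,\ V,\ \Phi$ | Normalized score change, momentum, squared fluctuation, and potential |
| $\bar q,\ q$ | Arm distributions without and with momentum |
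| $O_t,\ M_t$ | Exploration draw and sampler output |
| $N$ | Total movement of $\bar q$ plus the weighted number of closed epochs |
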